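# How Altruistic Should Abundant Altruistic Vehicles Be Beyond a Single On-ramp?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Altruistic vehicles are abundant if, with exact measurements, they lead mixed selfish and altruistic traffic to the social optimum. Suppose that they measure their impact on others with an error factor in $[e_L,e_U]$. At a single on-ramp, the optimal altruism level is known to be at least $1/\sqrt{e_Le_U}$. In this work, we ask whether this design survives on larger road systems, modeled as nonatomic congestion games with delays $h+az^p$ and a common exponent $p\ge1$. In the worst case over such games, it does not. We first fix the error and characterize the price of anarchy under abundance. It equals $1$ when the impact has weight $b=1$, but exactly $1+pb/2$ for every $b>1$, which is worse than the guarantee for selfish traffic. For an uncertain error shared by all altruistic vehicles, the unique optimal level is $1/e_U$. For individual errors with a small relative spread $\varepsilon$, the level must be lowered by a further fraction of order $\sqrt\varepsilon$, and the best achievable loss has the same order. Finally, for one origin and destination in an acyclic network, the loss from a shared error is of second order if and only if the network is series-parallel.

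## I. Introduction

Selfish route and lane choices can increase the total delay of traffic [1]. One remedy is to employ altruistic vehicles, which add to their own delay a weighted estimate of the delay they cause to others.

In [2], [3], the inefficiency is bounded when all vehicles use the same weight. The loss is then of second order near the correct weight. In [4], it is shown that a common underestimate is never worse than selfishness. In [5], [6], the share of controlled vehicles needed to reach the optimum is computed under exact information. In [7]–[9], partial altruism is shown to be harmful on some networks, and in [10], the weight is chosen to balance benefit and harm on series-parallel networks.

In [11], Li, Brown and Horowitz study a design criterion that combines these concerns at a highway on-ramp. They identify the set $\mathcal A_2$ of altruistic ratios for which exact measurements yield the optimum. They then minimize the worst social delay over these ratios and over an error $e\in[e_L,e_U]$. The optimal altruism level is $1/\sqrt{e_Le_U}$, or larger for some configurations, so the design accepts a risk of excessive altruism. The worst case is attained when all vehicles are altruistic. Thus, once altruistic vehicles are abundant at an on-ramp, the remaining selfish vehicles cost nothing in robustness.

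In this work, we ask: *is abundance still a robust property beyond a single on-ramp, and if not, how altruistic should the vehicles be?* To our knowledge, this has not been studied. The bounds for a uniform population do not cover the remaining selfish vehicles, and the bounds for mixed populations do not use abundance. We characterize the price of anarchy under abundance (Theorem 1), find the optimal level for a shared error (Theorem 2), and find the order of the loss for individual errors (Theorem 3). We then examine common altruistic ratios (Theorem 4) and network topology (Theorem 5).

The closest earlier work is by Brown and Marden [7]. Their Example 1 contains the mechanism behind our jump: considerate vehicles leave a road and selfish ones take their place, at a loss of $5/4$. They also scale tolls to the most sensitive users, for the different purpose of never harming parallel networks. Our upper bounds build on the variational inequality method, as used in [2], [3], and our ring constructions follow an idea from [12].

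## II. The Model

Let $I$ be a finite set of road segments. Under load $z$, segment $i$ has delay $h_i+a_iz^p$, where $h_i\ge0$, $a_i>0$, and the real exponent $p\ge1$ is fixed throughout. There are finitely many *streams*. Each has a positive demand and a list of *options*, which are nonempty subsets of $I$. Costs add along an option. We collect these data in the configuration $G$.

A proportion $\alpha_k\in[0,1]$ of stream $k$ is altruistic. An assignment of vehicles to options gives a load vector $x=x^S+x^A$, split into its selfish and altruistic parts. With $g(x):=(a_ix_i^p)_{i\in I}$, the social delay is
$$J_{\rm soc}(x)=\langle h+g(x),x\rangle .$$
Its minimum is $J_{\rm opt}(G)$. By convexity, an assignment is optimal if and only if every used option minimizes the marginal cost $h+(1+p)g(x)$ for its stream.

The impact of a vehicle on the other users of segment $i$ is $pg_i(x)$. As in [11], altruistic vehicles measure delays exactly, measure impacts with a factor $e\in[e_L,e_U]$, where $0<e_L<e_U$, and weight them by the altruism level $\beta\ge0$. Their altruistic cost is
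$$h+\tau g(x),\qquad \tau:=1+pb,\qquad b:=\beta e .$$
We call $b$ the effective level.

**Definition 1.** An assignment is a *choice equilibrium at level $b$* if selfish vehicles use only options of minimum delay and altruistic vehicles use only options of minimum altruistic cost.

The equilibria are the minimizers of the convex function
$$\frac{\langle g(x),x\rangle}{p+1}+\langle h,x^S\rangle+\frac{\langle h,x^A\rangle}{\tau}.$$
They therefore exist, and their total load is unique since $a_i>0$ (see also [13]). We write $J_{\rm soc}(G,b,\alpha)$ for their social delay. The set of abundant ratios is
$$\mathcal A_2(G):=\{\alpha: J_{\rm soc}(G,1,\alpha)=J_{\rm opt}(G)\}.$$

**Definition 2.** The prices of anarchy under abundance are
$$P(b):=\sup_G\ \sup_{\alpha\in\mathcal A_2(G)}\frac{J_{\rm soc}(G,b,\alpha)}{J_{\rm opt}(G)},\qquad PoA(\beta):=\sup_{e\in[e_L,e_U]}P(\beta e).$$

This is the criterion of [11], taken in the worst case over $G$. We have $P(1)=1$. Since $(1,\dots,1)\in\mathcal A_2(G)$, the value $P(0)$ is the selfish price of anarchy. Up to additive constants in the delays and the social delay, the on-ramp of [11] is a configuration with $p=1$ and two segments, whose neighboring flows are streams with one option.

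We now record the inequalities used in all our proofs. Let $\alpha\in\mathcal A_2(G)$. Let $x$ be an equilibrium at level $b$, and let $y$ be an equilibrium at level $1$, which is optimal. For each class $c\in\{S,A\}$, let
$$U^c=\langle g(x),x^c-y^c\rangle,\quad V^c=\langle g(y),x^c-y^c\rangle,\quad H^c=\langle h,y^c-x^c\rangle .$$
Then
$$U^S\le H^S\le\min\{V^S,(1+p)V^S\},\qquad \tau U^A\le H^A\le(1+p)V^A. \tag{1}$$
The lower bounds hold because $x$ is an equilibrium. The bounds with the factor $1+p$ hold because $y$ is optimal. The bound $H^S\le V^S$ holds because selfish vehicles are at equilibrium in $y$.

Since $|H^A|\le J_{\rm soc}(x)$, it follows that
$$Q:=\langle g(x)-g(y),x-y\rangle\le U^A-V^A\le\Big(\frac1\tau-\frac1{1+p}\Big)H^A\le|1-b|\,J_{\rm soc}(x). \tag{2}$$

## III. When the Error Is Fixed

In this section, we reduce the worst case over all configurations to six variables: $u_1,u_2,v_1,v_2\ge0$ and $H^S,H^A\in\mathbb R$. Let
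$$\begin{aligned}U^S&=u_1^{p+1}-u_2^pv_2, & V^S&=u_1v_1^p-v_2^{p+1},\\ U^A&=u_2^{p+1}-u_1^pv_1, & V^A&=u_2v_2^p-v_1^{p+1}.\end{aligned} \tag{3}$$
With $H_\pm:=\max\{\pm H,0\}$, let
$$N=u_1^{p+1}+u_2^{p+1}+H^S_-+H^A_-,\qquad D=v_1^{p+1}+v_2^{p+1}+H^S_++H^A_+ .$$
We call a point *feasible* if (1) holds with the values (3). Let $\Gamma(b)$ be the supremum of $N/D$ over feasible points with $D>0$. For $0\le b<1$, we also define
$$K(b):=\frac{1+pb}{1-b},\qquad \rho(b):=\min_{t\ge0}\big\{t^p+K(b)(1-t)(1-t^p)\big\}\in(0,1].$$

**Theorem 1.** *For every $b\ge0$ with $b\ne1$, we have $P(b)=\Gamma(b)$. Moreover:*

- *If $b>1$, then $P(b)=1+pb/2$.*
- *If $b<1$, then $P(b)\le1/\rho(b)<1+p/2$. For $p=1$, we have $1/\rho(b)=4(1+b)/(3+5b)$.*
- *$P$ is strictly decreasing on $[0,1]$, and as $b\uparrow1$,*
$$P(b)=1+\frac{p}{4(p+1)}(1-b)+O\big((1-b)^2\big). \tag{4}$$

*Proof.* **Step (a): $P\le\Gamma$.** Take $x,y$ as in Section II. Since $x_i^S-y_i^S\in[-y_i,x_i]$, there is $t_i\in[0,1]$ with
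$$x_i^S-y_i^S=t_ix_i-(1-t_i)y_i,\qquad x_i^A-y_i^A=(1-t_i)x_i-t_iy_i .$$
Let $u_1^{p+1}=\sum_it_ia_ix_i^{p+1}$ and $v_1^{p+1}=\sum_it_ia_iy_i^{p+1}$. Define $u_2,v_2$ in the same way with $1-t_i$, and keep $H^S,H^A$. Hölder's inequality gives
$$\sum_it_ia_ix_i^py_i\le u_1^pv_1,\qquad \sum_it_ia_ix_iy_i^p\le u_1v_1^p,$$
and likewise for $u_2,v_2$. Passing to (3) can thus only decrease each $U^c$ and increase each $V^c$, so the point is feasible.

We have $J_{\rm soc}(x)=N+m$ and $J_{\rm soc}(y)=D+m$, where
$$m=\sum_c\min\{\langle h,x^c\rangle,\langle h,y^c\rangle\}\ge0 .$$
Since $N\ge D>0$, the ratio of the social delays is at most $N/D$.

**Step (b): $P\ge\Gamma$.** We first find a point at which all inequalities in (1) are strict. It suffices to have $V^S>0$, $U^S<V^S$ and $\tau U^A<(1+p)V^A$.

- If $b>1$, take $u_2=v_2=0$, $v_1=1$ and $u_1$ slightly below $1$.
- If $b<1$, take $v_1=v_2=1$, $u_1=1+\delta$ and $u_2=1+\kappa\delta$. Then $V^S=\delta$ and $V^A=\kappa\delta$. Up to $O(\delta^2)$, we have $U^S=(p+1-p\kappa)\delta$ and $U^A=((p+1)\kappa-p)\delta$. Choose $\kappa$ slightly above $1$ and then $\delta>0$ small.

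In the coordinates $u_j^{p+1},v_j^{p+1}$, each $U^c$ is convex, each $V^c$ is concave, and all are homogeneous of degree one. Adding a small multiple of the strict point, in these coordinates, therefore makes any feasible point strict. By approximation and scaling, it suffices to realize strict points whose $u_j,v_j$ are positive integers.

Take two rings, each of $n\ge\max_j\{u_j,v_j\}$ segments with delay $z^p$. For each position $k=1,\dots,n$, create one selfish and one altruistic stream of unit demand. Each has the two options below, where ring segments are taken consecutively from position $k$.

| Stream | Option $X$ | Option $Y$ |
|---|---|---|
| Selfish | $u_1$ segments of ring 1 | $v_2$ segments of ring 2 |
| Altruistic | $u_2$ segments of ring 2 | $v_1$ segments of ring 1 |

For class $c$, option $X$ also contains a private segment with delay $H^c_-+\eta z^p$, and option $Y$ contains one with delay $H^c_++\eta z^p$.

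If everyone chooses $X$, ring $j$ has load $u_j$. The cost of $X$ minus that of $Y$ is then $U^S-H^S+\eta$ for selfish vehicles and $\tau U^A-H^A+\tau\eta$ for altruistic vehicles. For small $\eta>0$, this assignment is an equilibrium at level $b$.

If everyone chooses $Y$, ring $j$ has load $v_j$. The strict upper bounds in (1) show in the same way that this assignment is optimal and is an equilibrium at level $1$. The altruistic vehicles are thus abundant, and the ratio of social delays is $(N+2\eta)/(D+2\eta)$. Let $\eta\to0$.

**Step (c): $b>1$.** The point $u_1=v_1=1$, $u_2=v_2=0$, $H^S=1$, $H^A=-\tau$ is feasible and has ratio $M:=1+pb/2$.

For the upper bound, we use
$$c_p:=\max_{t\ge0}(t-t^{p+1})=\frac{p}{(p+1)^{1+1/p}}<\frac p{p+2}, \tag{5}$$
which follows from $(p+1)^{1/p}\ge1+\frac{\ln(p+1)}p>1+\frac1{p+1}$. Let $\lambda:=2+pb-b/2$, so that $M<\lambda\le(p+2)b$. At a feasible point,
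$$MH^S_+-H^S_-\ge MH^S\ge\lambda U^S-(\lambda-M)V^S,\qquad MH^A_+-H^A_-\ge H^A\ge\tau U^A .$$
Substituting (3), we obtain
$$\begin{aligned}MD-N\ \ge\ &\big[(\lambda-1)u_1^{p+1}+Mv_1^{p+1}-(\lambda-M)u_1v_1^p-\tau u_1^pv_1\big]\\&+\big[pb\,u_2^{p+1}-\lambda(u_2^pv_2-v_2^{p+1})\big].\end{aligned}$$
The second bracket is at least $(pb-\lambda c_p)u_2^{p+1}\ge0$. In the first, apply Young's inequality $uv^p\le(u^{p+1}+pv^{p+1})/(p+1)$ to both mixed terms. The resulting lower bound is zero, because
$$(\lambda-M)+p\tau=(p+1)(\lambda-1),\qquad p(\lambda-M)+\tau=(p+1)M .$$

**Step (d): the upper bound for $b<1$.** Return to $x,y$, and write $K=K(b)\ge1$ and $\rho=\rho(b)$. Since $K/\tau-(K-1)/(1+p)=1$, (1) gives for both classes
$$KU^c-(K-1)V^c\le H^c\le\langle h,y^c\rangle-\rho\langle h,x^c\rangle .$$
Summing over the classes and using the definition of $\rho$, we obtain
$$J_{\rm soc}(y)-\rho J_{\rm soc}(x)\ge\sum_ia_i\big[x_iy_i^p+K(x_i^p-y_i^p)(x_i-y_i)-\rho x_i^{p+1}\big]\ge0. \tag{6}$$
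By (5), $\rho(b)\ge\rho(0)=1-c_p>2/(p+2)$. Since $1-t^p\le p(1-t)$, we also have
$$1-\rho(b)=\max_{0\le t\le1}(1-t^p)\big(1-K(1-t)\big)\le\frac p{4K}, \tag{7}$$
with equality for $p=1$. This proves the second item and the upper bound in (4).

**Step (e): the lower bound in (4).** Let $\delta=\frac{p(1-b)}{2(p+1)}$, so that $\tau=(1+p)(1-2\delta)$. For $s\in[0,\delta]$, set
$$t=(1-\delta)^{1/p},\quad u_1=1,\quad v_1^p=1-(1-s)\delta,\quad u_2^{p+1}=\frac{1-s}t,\quad v_2=tu_2 .$$
Then $U^S=V^S=s$. Uniformly in $s$, we have
$$U^A=\frac{2\delta}p-s+O(\delta^2),\qquad U^A-V^A=\sum_j(u_j^p-v_j^p)(u_j-v_j)=\frac{2\delta^2}p+O(\delta^3).$$
Take $H^S=s$ and $H^A=\tau U^A$. The point is feasible if $U^A-V^A\le2\delta U^A$. For small $\delta$, this holds with $s=\delta/p-C\delta^2$ and a sufficiently large constant $C$. Both $H^c$ are then positive, $D=2+O(\delta)$, and
$$N-D=\frac{2(p+1)\delta}p-\frac\delta p-\frac{(p+1)\delta}p+O(\delta^2)=\delta+O(\delta^2).$$
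Hence $N/D=1+\delta/2+O(\delta^2)$, as required.

**Step (f): monotonicity.** Let $0\le b'<b<1$, and take a feasible point for $b$ with $D>0$. Then $(v_1,v_2)\ne0$, since otherwise (1) forces all variables to vanish. As in (2),
$$0\le\sum_j(u_j^p-v_j^p)(u_j-v_j)\le U^A-V^A\le\frac{p(1-b)}{1+p}U^A. \tag{8}$$
Replacing $H^A$ by $(1+pb')U^A\ge0$ gives a feasible point for $b'$. It keeps $N$ and lowers $D$ by at least $p(b-b')U^A$. So $P$ is nonincreasing on $[0,1)$, and by (4) it exceeds $1$ there.

The supremum $\Gamma(b)$ is attained, since the feasible points with $D=1$ satisfy $N\le1/\rho(b)$ and form a compact set. If $U^A=0$ at a maximizer, then (8) gives $u_j=v_j$. All $U^c,V^c,H^c$ then vanish and $N=D$, a contradiction. Thus $U^A>0$, and $P(b')>P(b)$. ∎

The worst case in Step (c) has a simple meaning. Two streams can use one shared lane. The alternative of the selfish stream takes about $1$, and that of the altruistic stream takes more than $1+p$. At the optimum, the altruistic stream holds the shared lane. If it overestimates its impact, it leaves, and the selfish stream fills the lane again, so the sacrifice relieves no congestion.

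The jump at $b=1$ concerns the worst case and uses alternatives with nearly constant delay. On each fixed configuration, (2) shows that the social delay is continuous at $b=1$.

## IV. When the Error Is Uncertain

We first assume, as in [11], that all altruistic vehicles share one error.

**Theorem 2.** *We have*
$$PoA(\beta)=\begin{cases}\Gamma(\beta e_L), & \beta\le1/e_U,\\ 1+p\beta e_U/2, & \beta>1/e_U.\end{cases}$$
*The unique optimal altruism level is $\beta^*=1/e_U$. Every larger level has a strictly worse guarantee than $\beta=0$.*

*Proof.* If $\beta\le1/e_U$, all effective levels lie in $[0,1]$. By Theorem 1, the worst is $\beta e_L$, and $P(\beta e_L)$ strictly decreases in $\beta$. If $\beta>1/e_U$, the worst is $\beta e_U$, and $P(\beta e_U)>1+p/2>P(0)$. ∎

For example, let $p=1$ and $e_U/e_L=1.21$. The on-ramp level $1/\sqrt{e_Le_U}$ has price of anarchy $1.55$, selfish traffic has $4/3$, and $\beta^*$ has less than $1.025$. For $p=4$, the on-ramp level gives more than $3$ however small the uncertainty is, whereas selfish traffic gives about $2.15$.

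We next divide the altruistic vehicles into finitely many classes, each with its own error in $[e_L,e_U]$. The potential of Section II, with one linear term per class, still gives a unique equilibrium load. Let $PoA_{\rm ind}(\beta)$ be the worst ratio over $G$, over $\alpha\in\mathcal A_2(G)$, and over all such divisions and errors. Let $\varepsilon:=1-e_L/e_U$.

**Theorem 3.** *For every $\beta\ge1/e_U$, we have $PoA_{\rm ind}(\beta)\ge1+p/2$. As $\varepsilon\to0$,*
$$\frac{p-o(1)}{2\sqrt{(p+1)(p+2)}}\sqrt\varepsilon\ \le\ \inf_\beta PoA_{\rm ind}(\beta)-1\ \le\ \frac{p+o(1)}{2(p+1)}\sqrt\varepsilon .$$
*The upper bound holds at $\beta=(1-2\sqrt\varepsilon)/e_U$. Any choice of levels with $PoA_{\rm ind}(\beta)=1+O(\sqrt\varepsilon)$ satisfies $1-\beta e_U=\Theta(\sqrt\varepsilon)$.*

*Proof.* Write $b_L=\beta e_L$ and $b_U=\beta e_U$.

**Step (a): the upper bound.** Let $b_U<1$ and $K=K(b_L)$. Within each stream, split $y^A$ among the classes in proportion to their demands. The altruistic inequalities in (1) hold for each class $c$ with its own level $b_c$. They give $KU^c-(K-1)V^c\le\theta(b_c)H^c$, where
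$$\theta(b):=\frac K{1+pb}-\frac{K-1}{1+p}=1-\frac{p(b-b_L)}{(1-b_L)(1+pb)} .$$
Let $\rho=\min\{\rho(b_L),\theta(b_U)\}>0$. Since $\theta(b_c)\in[\rho,1]$, we have $\theta(b_c)H^c\le\langle h,y^c\rangle-\rho\langle h,x^c\rangle$. The selfish class is treated as before, so (6) holds and $PoA_{\rm ind}(\beta)\le1/\rho$.

For $b_U=1-2\sqrt\varepsilon$, both $1-\theta(b_U)$ and the bound (7) on $1-\rho(b_L)$ equal $\frac{p+o(1)}{2(p+1)}\sqrt\varepsilon$.

**Step (b): an example.** Let $0<b_L<b_U\le1$. Define $r>1$ by $(1+pb_L)r^p=1+p$, and take $s>0$ with $s(1-b_U)\le b_U-b_L$. Then
$$(1+pb_U)(r^p+s)-(1+p)(1+s)=p\big[r^p(b_U-b_L)-s(1-b_U)\big]>0. \tag{9}$$
Segments 1 and 2 have delays $z^p$ and $sz^p$. Each of three streams chooses between a shared option and a private segment with delay $h+\delta^2z^p$, where $\delta>0$ is small.

| Stream | Demand | Shared option | $h$ |
|---|---|---|---|
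| Level $b_U$ | $1$ | $\{1,2\}$ | $(1+p)(1+s)+\delta$ |
| Level $b_L$ | $(1-2\delta)r$ | $\{1\}$ | $(1-\delta)(1+p)$ |
| Selfish | $1-2\delta$ | $\{2\}$ | $(1-\delta)s$ |

Suppose that only the first stream takes its shared option. Every stream then minimizes its marginal cost, and the third also minimizes its delay. The altruistic vehicles are therefore abundant.

Now reverse all three choices. The last two streams pay at most $(1-2\delta)(1+p)$ and $(1-2\delta)s$, so they do not deviate. By (9), neither does the first. As $\delta\to0$, the optimal and equilibrium social delays tend to
$$1+(1+p)r+2s\qquad\text{and}\qquad r^{p+1}+s+(1+p)(1+s).$$
Since $r^{p+1}+p\ge(1+p)r$, we obtain
$$PoA_{\rm ind}(\beta)\ge1+\frac{ps}{1+(1+p)r+2s}. \tag{10}$$
If $b_U=1$, we may let $s\to\infty$. Together with Theorem 2, this proves the first claim.

**Step (c): the lower bound.** By Step (a), it suffices to consider levels with loss $L:=PoA_{\rm ind}(\beta)-1=O(\sqrt\varepsilon)$. Then $b_U<1$ for small $\varepsilon$. Since $L\ge P(b_L)-1$, we have $b_L\to1$, and hence $r\to1$. Apply (10) with $s=\varepsilon b_U/(1-b_U)$, which must tend to $0$. Now (4) and (10) give
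$$L\ge(1-o(1))\frac{p(1-b_U)}{4(p+1)},\qquad L\ge(1-o(1))\frac{p\,\varepsilon}{(p+2)(1-b_U)} .$$
Their product gives the lower bound. Separately, they give $1-b_U=\Theta(\sqrt\varepsilon)$. ∎

With a shared error, the best guarantee is therefore $1+\Theta(\varepsilon)$, and with individual errors it is $1+\Theta(\sqrt\varepsilon)$. In comparison, a fully altruistic population with a shared error achieves $1+O(\varepsilon^2)$.

## V. When the Configurations Are Restricted

We return to a shared error and ask which features of a configuration cause the loss. The examples above use streams with different altruistic ratios. For a number $\alpha\in(0,1)$, let $P_\alpha(b)$ be the supremum in Definition 2 when every stream has the ratio $\alpha$.

**Theorem 4.** *For $b>1$, we have $P_\alpha(b)\ge1+pb\,\alpha(1-\alpha)$, even with a single stream. Moreover,*
$$\lim_{b\downarrow1}P_\alpha(b)=1+p\,\alpha(1-\alpha).$$

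*Proof.* Let $\sigma=1-\alpha$, and fix $h_0\in(1+p\sigma,1+pb\sigma)$. Take a rational $q=m/n\in(\sigma,1)$ so close to $\sigma$ that $w:=(\sigma/q)^p$ satisfies
$$1+pq<h_0<w(1+pbq).$$
Choose $h_1\in((1-q)w,\,1-q)$. Build a ring of $n$ segments with delay $(z/q)^p/n$. A stream of unit demand has three kinds of options:

- the whole ring;
- any arc of $m$ consecutive segments, together with a private segment of delay $h_1$;
- an outside segment of delay $h_0$.

The comparisons between different kinds below are strict. We may therefore give the constant segments a common positive slope that tends to zero.

Spread all vehicles evenly over the arcs. The three kinds then have delays $1,\ q+h_1,\ h_0$ and marginal costs $1+p,\ (1+p)q+h_1,\ h_0$. The arcs are best in both respects, so $\alpha$ is abundant and $J_{\rm opt}<1$.

Now put the selfish vehicles on the whole ring and the altruistic vehicles outside. The delays are $w,\ qw+h_1,\ h_0$, and the altruistic costs are $\tau w,\ \tau qw+h_1,\ h_0$. This is an equilibrium at level $b$ with social delay $\sigma w+\alpha h_0$. Letting $q\downarrow\sigma$ and then $h_0\uparrow1+pb\sigma$ proves the lower bound.

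For the upper bound, let $R=\langle h+g(x),y\rangle$. The loads $\sigma y$ and $\alpha y$ are feasible for the two classes, so
$$\langle h+g(x),x^S\rangle\le\sigma R,\qquad \langle h+g(x),x^A\rangle\le\alpha R+pb\langle g(x),\alpha y-x^A\rangle .$$
We have $\alpha y-x^A\le\alpha(y-x)+\alpha x^S$ componentwise, and $\langle g(x),x^S\rangle\le\sigma R$. Hence
$$J_{\rm soc}(x)\le(1+pb\alpha\sigma)R+pb\alpha\langle g(x),y-x\rangle .$$
Fix $\delta\in(0,1)$. On segments with $x_i>(1+\delta)y_i$, we have $y_i\le(x_i-y_i)/\delta$. On segments with $x_i<(1-\delta)y_i$, we have $x_i^p\le(y_i^p-x_i^p)/\delta$. Separating these segments from the others gives
$$R\le(1+\delta)^pJ_{\rm opt}+Q/\delta,\qquad \langle g(x),y-x\rangle\le\delta J_{\rm opt}+Q/\delta .$$
By (2) and Theorem 1, $Q\le(b-1)(1+pb/2)J_{\rm opt}$. Let $b\downarrow1$ and then $\delta\downarrow0$. ∎

Thus no common ratio in $(0,1)$ removes the jump. For $p=1$ and $\alpha=1/2$, the limit is $5/4$, so the value in the example of [7] is extremal.

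Finally, let $\mathcal N$ be an acyclic directed network with one source and one sink. Consider one stream whose options are all source–sink paths. Let $P_{\mathcal N}(b)$ be the worst ratio over demands, delay coefficients and abundant ratios. Recall that $\mathcal N$ is series-parallel if it is built from single edges by series and parallel compositions. By [14], [15], this fails if and only if $\mathcal N$ contains a subdivision of the Wheatstone network, whose directed edges are $12,24,13,34,23$.

**Theorem 5.** *If $\mathcal N$ is series-parallel, then $P_{\mathcal N}(b)=1+O((1-b)^2)$ as $b\to1$, with a constant depending only on $p$. Otherwise, there is $c>0$ such that $P_{\mathcal N}(b)\ge1+c(1-b)$ for all $b<1$ close to $1$.*

*Proof.* **Case (A): $\mathcal N$ is series-parallel.** We claim that every path of minimum free-flow delay $h$ has minimum marginal cost under $y$. We use induction on the subnetworks in the decomposition. Single edges and series compositions are immediate.

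In a parallel composition, the path has minimum marginal cost within its own component. If that component carries flow, optimality of $y$ makes this the minimum over both components. If it carries none, the marginal cost of the path equals its free-flow delay, which is again the minimum. This proves the claim.

Now $ph=(1+p)\cdot\text{delay}-\text{marginal cost}$. Compare a path of minimum delay under $y$ with a path of minimum $h$. The former has no larger delay and no smaller marginal cost, so it also has minimum $h$. Hence $H^S\le0$, and (1) gives $\tau U^S\le U^S\le H^S$. Adding the altruistic inequality, we obtain
$$\langle h,y-x\rangle\ge\tau\langle g(x),x-y\rangle .$$
This is the inequality satisfied by a fully altruistic population, so the argument of [2] applies. Let
$$\rho_0=\min_{t\ge0}\{t^{p+1}+\tau(1-t)\}=\tau-p\Big(\frac\tau{1+p}\Big)^{1+1/p}\le1 .$$
Then
$$J_{\rm soc}(y)-\rho_0J_{\rm soc}(x)\ge\sum_ia_i\big[y_i^{p+1}+\tau x_i^p(x_i-y_i)-\rho_0x_i^{p+1}\big]\ge0 .$$
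The function $\rho_0$ is smooth in $b$ and attains its maximum $1$ at $b=1$. Thus $\rho_0=1-O((1-b)^2)$.

**Case (B): $\mathcal N$ is not series-parallel.** Connect a Wheatstone subdivision to the source and the sink. By acyclicity, the connecting paths meet it only at its ends, and they add the same cost to its three paths. Give all other edges prohibitive free-flow delays. Give the edges $12,24,13,34,23$ the delays
$$3z^p,\quad 1+z^p,\quad p+2+z^p,\quad 2z^p,\quad z^p,$$
divided evenly along the subdivisions. Let the demand be $2$ and $\alpha=1/2$.

In $y$, put the selfish vehicles on path $124$ and the altruistic vehicles on $134$. The paths $124,134,1234$ have delays $5,\ p+5,\ 5$ and marginal costs $4p+5,\ 4p+5,\ 5p+5$. So $\alpha$ is abundant.

At level $b<1$, write the three path flows as $1+w-\zeta,\ 1-w,\ \zeta$. By (2), $w,\zeta\to0$ as $b\to1$. For $b$ near $1$, selfish vehicles avoid $134$. Thus some of them use $124$, and some altruistic vehicles use $134$. The selfish condition gives
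$$1+(1+w-\zeta)^p\le\zeta^p+2(1-w+\zeta)^p .$$
This forces $w\le2\zeta$, since otherwise the left side exceeds $2+\zeta$ and the right side does not. The altruistic condition gives
$$\frac{1+p}\tau\le3(1+w)^p+(1+w-\zeta)^p-(1-w)^p-2(1-w+\zeta)^p .$$
The right side increases in $w$, so it is at most $1+C\zeta$ for a constant $C>0$. Hence $\zeta\ge(1-b)/(2C)$. By convexity,
$$J_{\rm soc}(x)-J_{\rm soc}(y)\ge\langle h+(1+p)g(y),x-y\rangle=p\zeta,$$
which completes the proof. ∎

## VI. Conclusion

We studied the robustness of abundant altruistic vehicles in nonatomic congestion games with delays $h+az^p$. For one stream on an acyclic network, the second-order robustness found at an on-ramp extends exactly to series-parallel networks. In the worst case over all configurations, any risk of excessive altruism gives a worse guarantee than selfishness. The optimal level is $1/e_U$ for a shared error, and individual errors require a further margin of order $\sqrt\varepsilon$.

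For $0<b<1$, we have characterized $P(b)$ by a six-variable program but have no closed form. The constant in Theorem 3 is determined only within a factor $\sqrt{(p+2)/(p+1)}$. Delays with different exponents remain to be studied.
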